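\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}

\title{Counting missing extremes from the ranks of tail dependent data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Extreme value methods for truncated data infer the amount of truncation from a model for the marginal tail, such as a Pareto-type model. For a single variable this cannot be avoided. We show that, for tail dependent random vectors with arbitrary continuous margins, the number of missing extremes can be recovered from the ranks of the remaining observations. In every dimension, and without any smoothness condition, the limiting rank pattern determines the truncated mass if and only if the stable tail dependence function does not split off a Marshall--Olkin block. Our estimator truncates the sample a second time, until its rank pattern matches the original pattern enlarged by a factor two. Outside the exceptional case, under a bias condition, and when the number $N$ of truncated observations is small compared with the range of ranks used, its error is of order $\sqrt{N+1}$. This order cannot be improved even if the parent distribution and the truncation points are known. Under the same conditions a rank test detects truncation as soon as the expected value of $N$ tends to infinity. The error bound extends to arbitrary deletion among the extremes, given the depth that the deletion reaches. For pairs we also show that, outside the exceptional case, the logistic model is the only one that hides how the truncation is divided between the two variables.
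\end{abstract}

\section{Introduction}

A random variable $W$ with distribution function $F$ is truncated at $T$ when only $X=_d W\,|\,W\le T$ can be observed. With $\bar F=1-F$, the right tail function of $X$ is
\begin{equation}
\bar F_T(x)=(1+D_T)\bar F(x)-D_T,\qquad x\le T,\qquad D_T=\bar F(T)/F(T).
\label{univ}
\end{equation}
The odds $D_T$ give the expected number of missing values per recorded value. Aban {\it et al.} (2006) fitted \eqref{univ} for a strict Pareto parent. Beirlant {\it et al.} (2016) allowed a Pareto-type parent with index $\alpha$ and let $T$ grow with the sample size. From the $k+1$ largest of $n$ observations they obtained
\begin{equation}
\hat D_{T,k,n}=\frac{k+1}{n+1}\,\frac{R_{k,n}^{\hat\alpha}-1/(k+1)}{1-R_{k,n}^{\hat\alpha}},\qquad R_{k,n}=X_{n-k,n}/X_{n,n},
\label{BFG}
\end{equation}
on which their quantile and endpoint estimators rest, and they constructed a test for truncation. Beirlant {\it et al.} (2017) extended this work to parents with any extreme value index above $-1/2$. Under regular variation, Zou {\it et al.} (2020) and Xu {\it et al.} (2022) estimated the number of top order statistics removed from a sample. Other ways of cutting off a regularly varying tail were treated by Chakrabarty and Samorodnitsky (2012) and Albrecher {\it et al.} (2021).

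All these methods measure how far the observed tail departs from an assumed shape. Without such an assumption $D_T$ is not identified, since any distribution with endpoint $T$ can be written as \eqref{univ} with any value of $D_T$. For instance, an instrument that compresses large readings can turn a complete Pareto sample into an exact truncated Pareto sample. Then \eqref{BFG} reports missing observations that never existed. The difference matters when the missing items are the object of interest, as with the unrecovered large diamonds studied by Verster {\it et al.} (2012).

Here we ask whether missing extremes leave a trace that does not depend on the scale of measurement. We show that they do when the observations are vectors whose large values tend to occur together, such as a loss and its settlement costs, or the discharges at two neighbouring stations. The dependence between the extremes of a complete sample looks the same at all high levels. Deleting $N$ of them breaks this self-similarity at ranks of order $N$, and no transformation of the margins can restore it, except in one explicit family of dependence structures. Outside this family, and under a bias condition on the copula, we recover $N$ with an error of the optimal order $\sqrt N$, provided that the range of usable ranks is large compared with $N$. The margins only need to be continuous, and the dependence structure is neither known nor parametric.

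The effect of truncation on a {\it given} copula has been studied before. Charpentier and Juri (2006) considered copulas that are left invariant, among them those of Marshall and Olkin (1967), and Hofert (2021) computed truncated Archimedean copulas. That the Marshall--Olkin and logistic models have the invariance properties used below is therefore known. Departures from homogeneity in tail dependence were used for model checking by Einmahl {\it et al.} (2006) and for bias correction by Foug\`eres {\it et al.} (2015). To our knowledge the inverse problem, of recovering the truncated mass when both the margins and the dependence are unknown, has not been solved before.

Section 2 sets up the model. The estimators and the test are defined in sections 3 and 4, and section 5 contains examples. The theorems are stated in section 6 and proved in the supplementary material at the end of the paper.

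\section{Truncation of tail dependent vectors}

Let $W=(W_1,\ldots,W_d)$ have continuous marginal distribution functions $F_j$, and put $U_j=\bar F_j(W_j)$. We write $|x|=\max_j|x_j|$ and $\one=(1,\ldots,1)$, and $(t,x_{-j})$ is the vector $x$ with its $j$th entry replaced by $t$. Inequalities between vectors hold coordinatewise. We assume that the stable tail dependence function
\begin{equation}
\ell(x)=\lim_{n\to\infty}\ell^{(n)}(x),\qquad \ell^{(n)}(x)=n\,\PP(U_j\le x_j/n\mbox{ for some }j),
\label{stdf}
\end{equation}
exists on $[0,\infty)^d$. It then has a spectral representation (de Haan and Ferreira, 2006, chapter 6)
\begin{equation}
\ell(x)=\EE\max_j x_jZ_j,\qquad Z_j\ge0,\quad \EE Z_j=1.
\label{spectral}
\end{equation}
In particular $\ell$ is convex, homogeneous of order one, nondecreasing and 1-Lipschitz in each coordinate, and $|x|\le\ell(x)\le\sum_jx_j$. The bias condition, for a range of ranks $K$ with $3K\le n$, is
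\begin{equation}
|\ell^{(n)}(x)-\ell(x)|\le B\sqrt{|x|}\quad\mbox{for }|x|\le 3K.
\label{bias}
\end{equation}
It holds with a fixed $B$ for $K=O(n^{2\beta/(1+2\beta)})$ under the usual second order condition
\begin{equation}
\sup_{|x|=1}\left|t^{-1}\PP(U_j\le tx_j\mbox{ for some }j)-\ell(x)\right|=O(t^\beta),\qquad t\downarrow0,
\label{second}
\end{equation}
where $\beta>0$. These are conditions on the copula only.

The complete sample $\cW$ consists of $n$ independent copies of $W$. A subset $\cD$ of size $N$ is missing, and we observe $\cX=\cW\setminus\cD$. Thus $n-N$ is known, but $n$ and $N$ are not. We distinguish two mechanisms.
\begin{itemize}
\item {\it Truncation.} An observation is missing when $W_j>T_j$ for some $j$. The levels $T_j\le\infty$ are unknown and may depend on $n$. We write $\delta$ for the probability of being missing, $\lambda=n\delta$ and $D_T=\delta/(1-\delta)$. If only $T_1$ is finite, the first coordinate follows \eqref{univ}.
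\item {\it General deletion.} The set $\cD$ may depend on the complete sample in any way. For an integer $r\ge0$, let $M_r$ be the number of missing points that lie, in every coordinate, below the $(r+1)$th largest observed value. We will require that $M_r\le\sqrt{N+r}$ for a chosen depth $r$. Under truncation $M_0=0$.
\end{itemize}

For a finite set $\mathcal A\subset\mathbb R^d$ without ties and $i\in\mathbb N_0^d$, let $L_{\mathcal A}(i)$ be the number of points of $\mathcal A$ that are among the $i_j$ largest in coordinate $j$ for at least one $j$. Let $\mathcal A_i$ be the set that remains when these points are removed. We abbreviate
$$
L=L_{\cX},\qquad L_b=L_{\cX_b},
$$
so that $L_b$ is computed after trimming the observed sample at $b$ and ranking it again.

To see what $L$ estimates, consider truncation with $n\bar F_j(T_j)=z_j$. The truncated mass, which approximates $\lambda$, is $\ell(z)$. An observed value with $nU_j=t\ge z_j$ has rank about
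$$
\rho_j^z(t)=\ell(t,z_{-j})-\ell(z).
$$
The function $\rho^z_j$ is convex and nondecreasing, with $t-\ell(z)\le\rho_j^z(t)\le t$. We define the {\it rank pattern} as the population counterpart of $L$,
\begin{equation}
\ell_z(i)=\ell(x)-\ell(z),\quad\mbox{where $x_j$ is the largest solution of }\rho_j^z(x_j)=i_j.
\label{pattern}
\end{equation}
The solution is unique when $i_j>0$. We call $z$ {\it binding} if it is also unique when $i_j=0$, that is, if $\rho_j^z(t)>0$ for all $t>z_j$ and all $j$. Since $\ell_z(si)/s\to\ell(i)$ as $s\to\infty$, the pattern determines $\ell$. The question is whether it determines $\ell(z)$.

There is an obstruction. We say that $\ell$ has a {\it Marshall--Olkin (MO) block} if, for some nonempty $A\subset\{1,\ldots,d\}$ and constants $a_j>0$ and $c_S\ge0$,
\begin{equation}
\ell(x)=\sum_{\emptyset\ne S\subset A}c_S\max_{j\in S}\frac{x_j}{a_j}+\ell'(x),
\label{MO}
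\end{equation}
where $\ell'$ does not depend on the coordinates in $A$. Putting $a_j=0$ outside $A$, we then have the lack of memory property $\ell(x+ta)=\ell(x)+t\ell(a)$, and hence
\begin{equation}
\ell_{ta}=\ell\quad\mbox{for all }t\ge0.
\label{invisible}
\end{equation}
A coordinate that is tail independent of all the others forms an MO block, and so does the only coordinate when $d=1$. For $d=2$ the functions with an MO block are
\begin{equation}
\ell(x)=x_1+x_2-\min(\beta_1x_1,\beta_2x_2),\qquad \beta_1,\beta_2\in[0,1].
\label{MO2}
\end{equation}
Theorem 1 shows that there is no other obstruction.

\section{Estimation of the number of missing extremes}

By homogeneity,
\begin{equation}
\ell_{2z}(2i)=2\ell_z(i)\qquad\mbox{and}\qquad \ell(2z)-\ell(z)=\ell(z).
\label{double}
\end{equation}
We cannot undo the truncation at $z$, but we can truncate further. The first identity says that, on reaching $2z$, we see the original rank pattern enlarged by a factor two. The second says that we have then removed as many observations as were missing at the start. Neither step involves $F_j$ or an estimate of $\ell$. Comparing a level with its double is familiar from the estimator of Pickands (1975).

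Suppose first that $d=2$ and that only the first coordinate is truncated. Matching the two patterns at a single point $(k,k)$ gives
\begin{equation}
\tilde N_k=\min\left\{b\ge0:\ L_{(b,0)}(2k,2k)\ge 2L(k,k)\right\},
\label{simple}
\end{equation}
with $\tilde N_k=0$ if there is no such $b$.

In general we first trim the sample at $r\one$. Up to $M_r$ points, this turns a deletion of unknown form into a truncation with $N+L(r\one)$ missing points. With $m_b=1+L(b)$, the mismatch between the two patterns is measured by
\begin{equation}
\Delta(b)=\max_{i\in\{0,\ldots,K\}^d}\frac{|L_b(2i)-2L_{r\one}(i)|}{\sqrt{m_b}\,(1+|i|/m_b)^{2/3}}.
\label{Delta}
\end{equation}
Let $\hat b$ be any minimizer of $\Delta$ over $\{r,\ldots,J\}^d$, where $J$ is small compared with $K$. By \eqref{double} we expect $N+L(\hat b)\approx2\{N+L(r\one)\}$, which leads to
\begin{equation}
\hat N_r=L(\hat b)-2L(r\one).
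\label{Nhat}
\end{equation}
Under truncation we take $r=0$ and estimate the odds by $\hat D_T=\hat N_0/(n-N)$. The weight in \eqref{Delta} grows faster than the sampling error, which is of order $\sqrt{|i|}$, and more slowly than the counts themselves. Its dependence on $m_b$ allows the estimator to adapt to the unknown order of magnitude of $N$.

\section{Testing for truncation}

If nothing is missing, the first identity in \eqref{double} holds without further trimming. We therefore reject $H_0:N=0$ for large values of
\begin{equation}
T_{C}=\max_{i\in\{0,\ldots,K\}^d}\frac{|L(2i)-2L(i)|}{(1+|i|)^{2/3}},
\label{test}
\end{equation}
which is $\Delta(0)$ for $r=0$. The statistics $T_A$ of Aban {\it et al.} (2006) and $T_B$ of Beirlant {\it et al.} (2016) respond to a bend in the Pareto QQ-plot, whatever its cause. In contrast, $T_C$ is invariant under increasing transformations of the margins. It does not respond to large values that have only been compressed.

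\section{Examples}

{\it Dependence models.} If $j$ belongs to an MO block, then every bivariate margin of $\ell$ that involves $j$ has the form \eqref{MO2}. Hence there is no MO block as soon as each coordinate has a partner with which it is not of this form. This covers the logistic and H\"usler--Reiss models strictly between independence and complete dependence. It also covers nonsmooth models, for instance a bivariate max-linear model in which two factors load on both coordinates with different ratios.

For the bivariate logistic model $\ell(x)=(x_1^p+x_2^p)^{1/p}$, $1<p<\infty$, definition \eqref{pattern} gives
\begin{equation}
\ell_z(i)=\left\{(i_1+u)^p+(i_2+u)^p-u^p\right\}^{1/p}-u,\qquad u=\ell(z).
\label{logistic}
\end{equation}
With $p=2$, the value $\ell_z(1,1)=\sqrt{u^2+4u+2}-u$ increases from $\sqrt2$ to $2$ as $u$ goes from $0$ to $\infty$. The largest observed values thus look tail independent, and the rank at which dependence sets in reveals how many are missing. Note that \eqref{logistic} depends on $z$ only through $\ell(z)$.

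\vspace{0.2cm}\noindent
{\it A limit on a total.} Let $W_1,W_2$ be positive with regularly varying tails, and let an observation be missing when $W_1+W_2>T$. Suppose that $T\to\infty$ and that the expected number $\lambda$ of missing points tends to infinity. Every missing point has a coordinate above $T/2$, and the expected number of points with such a coordinate is $O(\lambda)$. So $M_r=0$ with probability tending to one when $r$ is a large multiple of $\lambda$. For $J$ and $K$ as in Theorem 3, the error of $\hat N_r$ is $O_p(\sqrt\lambda)$.

\vspace{0.2cm}\noindent
{\it Gradual loss of large values.} Let the observations be deleted independently, each with probability at most $(\lambda/(nU_1))^\tau$, where $\tau>1$ and $\lambda\to\infty$. Then $\EE N=O(\lambda)$, and the expected number of deleted points with $nU_1>r/2$ is at most $\lambda^\tau(r/2)^{1-\tau}/(\tau-1)$. If $r$ is a large multiple of $\lambda^{2\tau/(2\tau-1)}$, then $M_r\le\sqrt r$ with probability tending to one. For $J$ and $K$ as in Theorem 3, the error is $O_p(\lambda^{\tau/(2\tau-1)})=o_p(\lambda)$.

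\section{Identifiability and asymptotics}

We begin with the rank pattern. No condition beyond \eqref{spectral} is placed on $\ell$.

\begin{thm}\label{ident}
For a stable tail dependence function $\ell$ in any dimension, the following are equivalent.
\begin{enumerate}[(a)]
\item $\ell$ has no MO block.
\item For all $z,z'\in[0,\infty)^d$, $\ell_z=\ell_{z'}$ implies $\ell(z)=\ell(z')$.
\item There is a constant $C$ such that, for all $z,z'\in[0,\infty)^d$,
$$
|\ell(z)-\ell(z')|\le C\sup\left\{|\ell_z(i)-\ell_{z'}(i)|:\ |i|\le C\max(\ell(z),\ell(z'))\right\}.
$$
\end{enumerate}
\end{thm}

\noindent
{\bf Remark 1.} Let $W$ have the extreme value copula $\exp\{-\ell(-\log u)\}$, and put $z_j=-\log F_j(T_j)$. Then $1-\delta=e^{-\ell(z)}$, and the truncated vector has exactly the copula $\exp\{-\ell_z(-\log u)\}$. For such parents Theorem 1 applies at fixed truncation levels. Without an MO block the observed copula determines $\delta$. With an MO block, \eqref{invisible} shows that for every $\delta\in(0,1)$ some truncation leaves the copula unchanged. A truncated sample then has the law of a complete sample of the same size with other margins, and no method can tell the two apart. These parents satisfy \eqref{second} with $\beta=1$, so MO blocks must be excluded in Theorems 3 and 4(a).

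\begin{thm}\label{split}
Let $d=2$ and let $\ell$ have no MO block. Then $\ell_z=\ell_{z'}$ implies $z=z'$, for all binding $z$ and $z'$, if and only if $\ell$ is not logistic.
\end{thm}

\noindent
This characterization of the logistic model is related to that of Genest and Rivest (1989), who showed that it gives the only Archimedean extreme value copulas. Here a single coincidence $\ell_z=\ell_{z'}$ is enough.

\vspace{0.2cm}
The next theorem is our main result. It holds in finite samples, and the missing set may be chosen by an adversary who sees the complete sample.

\begin{thm}\label{main}
Let $\ell$ have no MO block, and let $B\ge0$ and $q\in(0,1)$. There are constants $C_0=C_0(\ell)$ and $C=C(\ell,B,q)$ with the following property. Suppose that $m_0\ge1$, $J\ge2m_0$, $K\ge C_0J$, $n\ge3K$, and that \eqref{bias} holds. Then, with probability at least $1-q$,
$$
|\hat N_r-N|\le C\sqrt{m_0}
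$$
simultaneously for all $\cD\subset\cW$ and all $r\ge0$ such that $N+r+1\le m_0$ and $M_r\le\sqrt{N+r}$.
\end{thm}

\noindent
The estimator does not use $m_0$. Under truncation it therefore attains the following rates without knowledge of the order of $\lambda$.

\begin{thm}\label{trunc}
Consider truncation with $\lambda=n\delta$.
\begin{enumerate}[(a)]
\item Let $\ell$ have no MO block, and let \eqref{bias} hold with a fixed $B$. Let $n\to\infty$ with $3K\le n$, $J/K\to0$ and $(1+\lambda)/J\to0$. Then
$$
\hat N_0-N=O_p(\sqrt{1+\lambda}).
$$
If moreover $\lambda\to\infty$, then $\hat D_T/D_T-1=O_p(\lambda^{-1/2})$, and $\PP(T_C\ge c\lambda^{1/3})\to1$ for some $c=c(\ell)>0$.
\item If $\delta=0$, $3K\le n$ and \eqref{bias} holds, then for every $\ell$ and all $t>0$
$$
\PP(T_C>t)\le4(B+c_d)/t,
$$
where $c_d$ depends only on $d$.
\item Let $u=\lfloor\frac12\sqrt{n\delta(1-\delta)}\rfloor$. Let $\check N$ be any estimator, which may use the observed values, the law of $W$ and the levels $T_j$. Then $\PP(|\check N-N|\ge u/2)\ge1/4$ for at least one of the complete sample sizes $n$ and $n+u$. Also, the power of any test exceeds its rejection probability without truncation by at most $1-(1-\delta)^n$.
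\end{enumerate}
\end{thm}

\noindent
{\bf Remark 2.} Rejecting when $T_C>4(B+c_d)/q$ gives a conservative test of level $q$, which under the conditions of (a) is consistent when $\lambda\to\infty$. By (c), the two error probabilities cannot both vanish when $\lambda$ stays bounded, even if the parent distribution is known. Likewise, knowledge of the parent does not improve the order $\sqrt\lambda$ of the error in $N$. This lower bound concerns the count $N$ and not the parameter $D_T$. The relative error $\lambda^{-1/2}$ for $D_T$ is of the order that \eqref{BFG} inherits from $\hat\alpha$ when $k/\lambda$ has a finite positive limit. This is the case that Beirlant {\it et al.} (2016) call rough truncation.

\vspace{0.2cm}
In that case the simple estimator \eqref{simple} is asymptotically normal. Let $\mathbb G$ be the continuous centred Gaussian process with covariance $\ell(x)+\ell(y)-\ell(x\vee y)$, and put
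$$
\mathbb B(x)=\mathbb G(x)-\partial_1\ell(x)\,\mathbb G(x_1,0)-\partial_2\ell(x)\,\mathbb G(0,x_2).
$$
For $u>0$ let $y(u)$ solve $\ell(u,y(u))=u+1$. With $P_0=(u,y(u))$ and $P_1=(u+1,y(u))$, define
$$
H(u)=\ell(P_1)-u,\qquad \Gamma_t(u)=\mathbb B(tP_1)-\frac{\partial_2\ell(P_1)}{\partial_2\ell(P_0)}\,\mathbb B(tP_0).
$$

\begin{thm}\label{clt}
Let $d=2$ and let only the first coordinate be truncated. Suppose that $\ell$ is continuously differentiable on $(0,\infty)^2$, that $v\mapsto\partial_1\ell(v,1)$ is strictly increasing, and that \eqref{second} holds. Let $k\to\infty$ with $k=o(n^{2\beta/(1+2\beta)})$ and $k/\lambda\to\kappa\in(0,\infty)$. Then $H'>0$ and
$$
\frac{\tilde N_k-N}{\sqrt k}\to_d\frac{2\Gamma_1(1/\kappa)-\Gamma_2(1/\kappa)}{H'(1/\kappa)}.
$$
\end{thm}

\section{Conclusion}

For tail dependent vectors, the homogeneity of the dependence structure can replace the Pareto-type assumption in measuring truncation.
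\begin{itemize}
\item The rank pattern determines the truncated mass exactly when there is no MO block. For pairs it then also determines binding truncation levels, on the probability scale, unless the model is logistic.
\item Without an MO block, and under the bias and range conditions of Theorem 4, ranks suffice to detect truncation and to count the missing observations. The orders are those available when the parent distribution is known.
\item The mechanism that removes the extremes need not be specified, apart from the depth that it reaches.
\end{itemize}
The constants in Theorem 3 depend on $\ell$, and our proof does not make them explicit. We have not studied the procedures numerically. A sharper calibration of $T_C$ remains open, as does the use of higher order dependence between tail independent variables.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt \parsep=1pt}
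\item Aban, I.B., Meerschaert, M.M. and Panorska, A.K. (2006). Parameter estimation for the truncated Pareto distribution. {\it J. Amer. Statist. Assoc.} 101, 270--277.
\item Albrecher, H., Araujo-Acuna, J.C. and Beirlant, J. (2021). Tempered Pareto-type modelling using Weibull distributions. {\it ASTIN Bull.} 51, 509--538.
\item Asimow, L. and Roth, B. (1978). The rigidity of graphs. {\it Trans. Amer. Math. Soc.} 245, 279--289.
\item Beirlant, J., Fraga Alves, M.I. and Gomes, M.I. (2016). Tail fitting for truncated and non-truncated Pareto-type distributions. {\it Extremes} 19, 429--462. arXiv:1505.05189.
\item Beirlant, J., Fraga Alves, M.I. and Reynkens, T. (2017). Fitting tails affected by truncation. {\it Electron. J. Stat.} 11, 2026--2065.
\item Chakrabarty, A. and Samorodnitsky, G. (2012). Understanding heavy tails in a bounded world or, is a truncated heavy tail heavy or not? {\it Stoch. Models} 28, 109--143.
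\item Charpentier, A. and Juri, A. (2006). Limiting dependence structures for tail events, with applications to credit derivatives. {\it J. Appl. Probab.} 43, 563--586.
\item de Haan, L. and Ferreira, A. (2006). {\it Extreme Value Theory: an Introduction.} Springer.
\item Einmahl, J.H.J., de Haan, L. and Li, D. (2006). Weighted approximations of tail copula processes with application to testing the bivariate extreme value condition. {\it Ann. Statist.} 34, 1987--2014.
\item Einmahl, J.H.J., Krajina, A. and Segers, J. (2012). An M-estimator for tail dependence in arbitrary dimensions. {\it Ann. Statist.} 40, 1764--1793.
\item Foug\`eres, A.-L., de Haan, L. and Mercadier, C. (2015). Bias correction in multivariate extremes. {\it Ann. Statist.} 43, 903--934.
\item Genest, C. and Rivest, L.-P. (1989). A characterization of Gumbel's family of extreme value distributions. {\it Statist. Probab. Lett.} 8, 207--211.
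\item Goix, N., Sabourin, A. and Cl\'emen\c con, S. (2015). Learning the dependence structure of rare events: a non-asymptotic study. {\it Proc. 28th Conference on Learning Theory}, 843--860.
\item Hofert, M. (2021). Right-truncated Archimedean and related copulas. {\it Insurance Math. Econom.} 99, 79--91.
\item Marshall, A.W. and Olkin, I. (1967). A multivariate exponential distribution. {\it J. Amer. Statist. Assoc.} 62, 30--44.
\item Pickands, J. (1975). Statistical inference using extreme order statistics. {\it Ann. Statist.} 3, 119--131.
\item Rockafellar, R.T. (1970). {\it Convex Analysis.} Princeton University Press.
\item van der Vaart, A.W. and Wellner, J.A. (1996). {\it Weak Convergence and Empirical Processes.} Springer.
\item Verster, A., de Waal, D., Schall, R. and Prins, C. (2012). A truncated Pareto model to estimate the under recovery of large diamonds. {\it Math. Geosci.} 44, 91--100.
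\item Xu, H., Davis, R.A. and Samorodnitsky, G. (2022). Handling missing extremes in tail estimation. {\it Extremes} 25, 199--227.
\item Zou, J., Davis, R.A. and Samorodnitsky, G. (2020). Extreme value analysis without the largest values: what can be done? {\it Probab. Engrg. Inform. Sci.} 34, 200--220.
\end{list}}

\newpage
\begin{center}
{\large\bf Supplementary material: Proofs}
\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\noindent
Missing points shift the counts by a constant, and ranking distorts each coordinate separately. The first proposition shows that a small distortion of this kind cannot imitate a shift. The use of a configuration of locally constant rank, to pass from a linearized statement to a local one, is borrowed from the rigidity theory of frameworks (Asimow and Roth, 1978).

\begin{prop}\label{rigid}
If $\ell$ has no MO block, there are finite sets $G_1,\ldots,G_d\subset[1,\infty)$ and constants $\eta,C>0$ such that, for all $c\in\mathbb R$ and all functions $h_j:G_j\to[-\eta,\eta]$,
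$$
|c|\le C\max_{y\in G}\left|\ell\big(y_1+h_1(y_1),\ldots,y_d+h_d(y_d)\big)-\ell(y)-c\right|,
$$
where $G=G_1\times\cdots\times G_d$.
\end{prop}

\begin{proof}
{\it Step 1: a generic grid.} Let $\Omega$ be the set of points in $(0,\infty)^d$ where $\ell$ is differentiable. Since $\ell$ is convex, $\Omega$ has full measure and $\nabla\ell$ is continuous on $\Omega$ (Rockafellar, 1970, Theorem 25.5). It is a $G_\delta$ set, because the diameter of the subdifferential is upper semicontinuous.

An array $y=(y_{jt})\in(0,\infty)^{d\times g}$ defines a grid with nodes $y_\tau=(y_{1\tau_1},\ldots,y_{d\tau_d})$, $\tau\in\{1,\ldots,g\}^d$. Put $\Phi_g(y)=(\ell(y_\tau))_\tau$. The set $\Omega_g$ of arrays with all nodes in $\Omega$ is a $G_\delta$ set of full measure. On it the derivative
$$
D\Phi_g(y)\,\xi=\Big(\sum_j\xi_{j\tau_j}\,\partial_j\ell(y_\tau)\Big)_\tau
$$
exists and is continuous. Call $y\in\Omega_g$ {\it regular} if the rank of $D\Phi_g$ is constant on a neighbourhood of $y$ in $\Omega_g$. The rank is lower semicontinuous, so any point that maximizes it over a relatively open set is regular. The regular arrays are therefore open and dense in $\Omega_g$, and residual in $(0,\infty)^{d\times g}$.

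Baire's theorem in $(0,\infty)^{d\times\mathbb N}$ now gives an infinite array with two properties. Its first $g$ columns form a regular array for every $g$, and each row $j$ consists of distinct numbers forming a dense subset $S_j$ of $(0,\infty)$.

\vspace{0.1cm}\noindent
{\it Step 2: for some $g$, the vector $\one$ is not in the range of $D\Phi_g$ at this array.} Suppose otherwise. Then every finite subsystem of the linear system
\begin{equation}
\sum_j\xi_j(x_j)\,\partial_j\ell(x)=1,\qquad x\in S_1\times\cdots\times S_d,
\label{linear}
\end{equation}
in the unknowns $\xi_j(t)$, $t\in S_j$, is solvable. So is the whole system. Indeed, assigning the value 1 to each left-hand side defines a linear functional on the span of these linear forms, and it extends to the span of the unknowns.

Fix a node $w$. For $t\in S_j$ we have
$$
\xi_j(t)\,\partial_j\ell(t,w_{-j})=1-\sum_{l\ne j}\xi_l(w_l)\,\partial_l\ell(t,w_{-j}).
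$$
By \eqref{spectral}, $\partial_l\ell(x)=\EE[Z_l1\{x_lZ_l=\max_ux_uZ_u\}]$ on $\Omega$. As $t\to\infty$, it follows that $\partial_j\ell(t,w_{-j})\to1$, while $\partial_l\ell(t,w_{-j})$ decreases to a limit for $l\ne j$. Hence $\xi_j(t)$ has a finite limit $a_j$.

Given $x\in\Omega$, choose nodes $x^{(\nu)}$ with $x^{(\nu)}/\nu\to x$. Then $\nabla\ell(x^{(\nu)})=\nabla\ell(x^{(\nu)}/\nu)\to\nabla\ell(x)$, and \eqref{linear} yields
\begin{equation}
\sum_ja_j\,\partial_j\ell(x)=1,\qquad x\in\Omega.
\label{const}
\end{equation}
Since $\ell$ is Lipschitz, it is affine on every segment in $(0,\infty)^d$ that is parallel to $a$. For $x\pm ta\in(0,\infty)^d$ the random variable
\begin{equation}
\max_j(x_j+ta_j)Z_j+\max_j(x_j-ta_j)Z_j-2\max_jx_jZ_j
\label{seconddiff}
\end{equation}
is thus nonnegative with mean zero. Almost surely it vanishes for all rational $(x,t)$, and by continuity for all $(x,t)$.

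If $Z_jZ_l>0$, take $x$ with $x_jZ_j=x_lZ_l=1$ and $x_uZ_u<1$ for the other $u$. For small $t>0$, \eqref{seconddiff} equals $t|a_jZ_j-a_lZ_l|$. So, almost surely, $a_jZ_j$ takes a common value $Z_*$ on the set $\Sigma=\{j:Z_j>0\}$. The set $A=\{j:a_j>0\}$ is nonempty by \eqref{const}, and $\Sigma$ is either contained in $A$ or disjoint from it. Now \eqref{spectral} gives \eqref{MO} with $c_S=\EE[Z_*1\{\Sigma=S\}]$, contrary to the assumption.

\vspace{0.1cm}\noindent
{\it Step 3: the nonlinear inequality.} Fix $g$ as in Step 2 and let $y$ be the corresponding regular array. Put $\phi(h)=\Phi_g(y+h)-\Phi_g(y)$ and $Q=D\Phi_g(y)$. Let $P$ and $\Pi$ be the orthogonal projections onto the range and the kernel of $Q$. We use Euclidean norms.

Given $\gamma>0$, there is a ball around 0 on which, almost everywhere, $D\phi$ has the rank of $Q$ and $\|D\phi-Q\|\le\gamma$. On this ball $\phi-Q$ is $\gamma$-Lipschitz. The map $\Psi(h)=(P\phi(h),\Pi h)$ therefore differs by a $\gamma$-Lipschitz map from the linear isomorphism $h\mapsto(Qh,\Pi h)$ onto ${\rm range}\,Q\times\ker Q$. For small $\gamma$, $\Psi$ is bi-Lipschitz, its image contains a product of balls around $(0,0)$, and $\Psi^{-1}$ has a Lipschitz constant $C_Q$ that does not depend on $\gamma$. On that product of balls,
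$$
\phi(\Psi^{-1}(v,w))=v+\psi(v,w),\qquad \psi=(I-P)(\phi-Q)\circ\Psi^{-1}.
$$
Bi-Lipschitz maps preserve null sets, so by the chain rule the derivative of the left-hand side has the rank of $Q$ almost everywhere. The derivative of the right-hand side has rank equal to ${\rm rank}\,Q+{\rm rank}\,\partial_w\psi$. Hence $\partial_w\psi=0$ almost everywhere, and the Lipschitz map $\psi$ does not depend on $w$. As $\psi(0,0)=0$, we obtain $\|\psi(v,w)\|\le\gamma C_Q\|v\|$. In other words,
$$
\|(I-P)\phi(h)\|\le\gamma C_Q\|\phi(h)\|
$$
for all $h$ in a neighbourhood of 0. Writing $\phi(h)=c\one+e$, we find
$$
|c|\,\|(I-P)\one\|\le\|e\|+\gamma C_Q\big(|c|\,\|\one\|+\|e\|\big).
$$
By Step 2, $(I-P)\one\ne0$. A small enough $\gamma$ thus gives $|c|\le C\|e\|$. Finally, by homogeneity, the grid can be rescaled to lie in $[1,\infty)^d$.
\end{proof}

\begin{proof}[\bf Proof of Theorem 1]
Clearly (c) implies (b), and (b) implies (a) by \eqref{invisible}. Assume (a). We may suppose that $\Lambda=\max(\ell(z),\ell(z'))>0$. Put $s=\Lambda\max(2,1/\eta)$. For $y\in G$, let $i_j=\rho_j^z(sy_j)$, so that $0<i_j\le sy_j$, and let $x_j'$ solve $\rho_j^{z'}(x_j')=i_j$. Both $sy_j$ and $x_j'$ lie in $[i_j,i_j+\Lambda]$. Hence $h_j(y_j)=x_j'/s-y_j$ depends only on $y_j$ and is at most $\eta$ in absolute value. By \eqref{pattern},
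$$
\ell(x')-\ell(sy)-\{\ell(z')-\ell(z)\}=\ell_{z'}(i)-\ell_z(i).
$$
Dividing by $s$ and applying Proposition \ref{rigid} gives (c).
\end{proof}

\begin{proof}[\bf Proof of Theorem 2]
In the logistic model every $z$ is binding, and \eqref{logistic} shows that $z$ is not determined.

Now let $\ell$ be not logistic, and let $\ell_z=\ell_{z'}$ with $z,z'$ binding. The maps $\theta_j=(\rho_j^{z'})^{-1}\circ\rho_j^z$ are increasing homeomorphisms from $[z_j,\infty)$ onto $[z_j',\infty)$, and $h_j(t)=\theta_j(t)-t$ is bounded. Since $\ell(z)=\ell(z')$ by Theorem 1,
\begin{equation}
\ell(\theta_1(x_1),\theta_2(x_2))=\ell(x),\qquad x\ge z.
\label{sym}
\end{equation}
We will use that the convex nondecreasing function $\ell(\cdot,x_2)$ takes each value above $x_2$ exactly once.

We first show that $h_1$ and $h_2$ vanish for large arguments. Put $f_j(v)=\partial_j\ell(v,1)$, which exists for all $v>0$ outside a countable set. If $f_1(v_0)=0$ for some $v_0$, then $\ell(x)=x_2$ for $x_1\le v_0x_2$. Taking $x_1=v_0x_2/2$ in \eqref{sym} gives $h_2(x_2)=0$ for large $x_2$, and then taking $x_2=x_1/2$ gives $h_1(x_1)=0$ for large $x_1$. The case in which $f_2$ vanishes somewhere is symmetric.

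Otherwise $\mu=f_1/f_2$ is positive, finite and nondecreasing. For $x\in\Omega$, apply the mean value theorem for convex functions to \eqref{sym} at $sx$. Subgradients within a bounded distance of $sx$ tend to $\nabla\ell(x)$ as $s\to\infty$, so
$$
h_2(sx_2)=-\{\mu(x_1/x_2)+o(1)\}\,h_1(sx_1).
$$
Apply this at the four corners of a rectangle $\{x_1,x_1'\}\times\{x_2,x_2'\}\subset\Omega$. If
$$
\mu(x_1/x_2)\,\mu(x_1'/x_2')\ne\mu(x_1/x_2')\,\mu(x_1'/x_2),
$$
the four equations force $h_1(sx_1)=h_2(sx_2)=0$ for all large $s$. Such a rectangle exists. If it did not, the monotone function $\log\mu(e^t)$ would have vanishing second differences almost everywhere, so that $\mu(v)=cv^{p-1}$ with $c>0$ and $p\ge1$. Euler's identity $\ell(v,1)=vf_1(v)+f_2(v)$ would give
$$
\frac{d}{dv}\log\ell(v,1)=\frac{cv^{p-1}}{1+cv^p},
$$
and hence $\ell(v,1)=(1+cv^p)^{1/p}$, with $c=1$ because $\ell(v,1)/v\to1$. This is the logistic model if $p>1$ and has an MO block if $p=1$.

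Next, let $x_j^*$ be the least $t\ge z_j$ such that $h_j=0$ on $[t,\infty)$, and suppose that $x_1^*>z_1$. By \eqref{sym}, $\ell(\theta_1(t),x_2^*)=\ell(t,x_2^*)$ for all $t\ge z_1$. If $\ell(x^*)>x_2^*$, this gives $\theta_1(t)=t$ just below $x_1^*$, which is impossible. So $\ell(x^*)=x_2^*=\ell(z_1,x_2^*)$. Since $z$ is binding, $x_2^*>z_2$. The same argument in the second coordinate now gives $\ell(x^*)=x_1^*$. Then $\ell(1,1)=1$, so that $\ell(x)=\max(x_1,x_2)$, which has an MO block. We conclude that $x_1^*=z_1$, and $z_1'=\theta_1(z_1)=z_1$. In the same way $z_2'=z_2$.
\end{proof}

\vspace{0.2cm}
For Theorem 3, let $L^*=L_{\cW}$ be the count function of the complete sample, and define for $m\ge1$
$$
E_m=\max_{x\in\{0,\ldots,3K\}^d}\frac{|L^*(x)-\ell(x)|}{(1+|x|/m)^{2/3}}.
$$
This quantity does not depend on $\cD$. It is nondecreasing in $m$, and $E_m\le m^{2/3}E_1$. The next proposition is deterministic.

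\begin{prop}\label{determ}
Let $\ell$ have no MO block. There are constants $C_0$ and $C$, depending only on $\ell$, for which the following holds. Put $m=N+r+1$, and suppose that $M_r\le\sqrt m$, $J\ge2m$, $K\ge C_0J$ and $n\ge3K$. Put $\varepsilon=\sqrt m+E_m$ and $e(b)=|L(b)-2L(r\one)-N|$.
\begin{enumerate}[(a)]
\item There is $b^*\in\{r,\ldots,J\}^d$ with $e(b^*)\le C\varepsilon$ and $\Delta(b^*)\le C\varepsilon/\sqrt{m_{b^*}}$.
\item For every $b\in\{r,\ldots,J\}^d$,
$$
e(b)\le C(m+m_b)^{2/3}\left\{\Delta(b)\,m_b^{-1/6}+\varepsilon\,m^{-2/3}\right\}.
$$
\item $|\hat N_r-N|\le C\{\varepsilon+(1+E_1)^{15}\}$.
\end{enumerate}
\end{prop}

\begin{proof}
Throughout, $C$ may change from line to line, and $C_0\ge2d$. Each count function $L_{\mathcal A}$ is 1-Lipschitz in each coordinate, and changes by at most $d$ when one point is removed from $\mathcal A$.

By the complete rank of a point we mean its rank in $\cW$, counted from the top. For an integer vector $z$ and an integer $t\ge z_j$, let
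$$
\hat\rho_j^z(t)=L^*(t,z_{-j})-L^*(z)
$$
be the number of points of $\cW_z$ whose complete rank in coordinate $j$ is at most $t$. It starts from 0 at $t=z_j$ and has increments 0 or 1. For $x\ge z$ and $i_j=\hat\rho_j^z(x_j)$,
\begin{equation}
L_{\cW_z}(i)=L^*(x)-L^*(z),\qquad i_j\le x_j\le i_j+L^*(z).
\label{rerank}
\end{equation}

Let $z_j^0+1$ be the complete rank of the $(r+1)$th largest observed value in coordinate $j$. Then $z_j^0<m$, and $\cW_{z^0}$ contains exactly $M_r$ missing points. Call $b$ and $z$ {\it matched} if $z\ge z^0$ and, for each $j$, exactly $b_j$ observed points have complete rank at most $z_j$ in coordinate $j$. Thus $r\one$ is matched with $z^0$, and every $b\in\{r,\ldots,J\}^d$ is matched with some $z$. For a matched pair, $\cX_b=\cW_z\setminus\cD$, and $\cW_z$ contains at most $M_r$ missing points. Therefore
\begin{equation}
|L_b(i)-L_{\cW_z}(i)|\le dM_r,\qquad 0\le N+L(b)-L^*(z)\le M_r.
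\label{matched}
\end{equation}
In particular $L^*(z)\le m+m_b$, $L^*(z^0)\le dm$, and
\begin{equation}
\left|\{L^*(z)-2L^*(z^0)\}-\{L(b)-2L(r\one)-N\}\right|\le2M_r.
\label{offset}
\end{equation}

\vspace{0.1cm}\noindent
(a) Let $b^*$ be matched with $2z^0$. Then $r\le b_j^*\le2(m-1)\le J$ and $m_{b^*}\le2dm$. Given $i\in\{0,\ldots,K\}^d$, choose $x\ge z^0$ with $\hat\rho_j^{z^0}(x_j)=i_j$ for all $j$. Then $|x|\le|i|+dm$, and $2|x|\le3K$. By the homogeneity of $\ell$, all integer vectors $0\le y\le x$ satisfy
\begin{equation}
|L^*(2y)-2L^*(y)|\le\omega:=CE_m(1+|i|/m)^{2/3}.
\label{omega}
\end{equation}
Hence $|\hat\rho_j^{2z^0}(2x_j)-2i_j|\le2\omega$. By \eqref{rerank} and the Lipschitz property, $L_{\cW_{2z^0}}(2i)$ is within $2d\omega$ of $L^*(2x)-L^*(2z^0)$. The latter is within $2\omega$ of $2\{L^*(x)-L^*(z^0)\}=2L_{\cW_{z^0}}(i)$. With \eqref{matched} we obtain
$$
|L_{b^*}(2i)-2L_{r\one}(i)|\le C\varepsilon(1+|i|/m)^{2/3}\le C\varepsilon(1+|i|/m_{b^*})^{2/3},
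$$
which bounds $\Delta(b^*)$. The bound on $e(b^*)$ follows from \eqref{offset} and from \eqref{omega} with $i=0$ and $y=z^0$.

\vspace{0.1cm}\noindent
(b) Let $z$ be matched with $b$. Take $G$ and $\eta$ from Proposition \ref{rigid}, and put $s=R(m+m_b)$ with $R=\max(1,(d+1)/\eta)$. For $y\in G$ let $x_j=\lceil sy_j\rceil>z_j^0$ and $i_j=\hat\rho_j^{z^0}(x_j)$. Then $|i|\le|x|\le Cs$. Since $m+m_b\le(d+2)J$, we can choose $C_0$ so that $|x|\le K$.

Choose $x_j'\ge z_j$, depending only on $y_j$, with $\hat\rho_j^z(x_j')=2i_j$. By \eqref{rerank}, $|x'|\le\min(3K,Cs)$ and $|x_j'-2x_j|\le2d(m+m_b)$. Thus
$$
h_j(y_j)=\frac{x_j'}{2s}-y_j
$$
is at most $(d+1)/R\le\eta$ in absolute value. Put $c=L(b)-2L(r\one)-N$. By \eqref{rerank}, \eqref{matched} and \eqref{offset},
$$
|L^*(x')-2L^*(x)-c|\le|L_b(2i)-2L_{r\one}(i)|+CM_r\le C\Delta(b)\,m_b^{-1/6}s^{2/3}+CM_r.
$$
Replacing $L^*$ by $\ell$ costs at most $CE_m(s/m)^{2/3}$, and replacing $x$ by $sy$ costs at most $2d$. So, for all $y\in G$,
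$$
\left|2s\{\ell(y+h(y))-\ell(y)\}-c\right|\le Cs^{2/3}\left\{\Delta(b)\,m_b^{-1/6}+\varepsilon\,m^{-2/3}\right\}.
$$
Proposition \ref{rigid}, applied to the shift $c/(2s)$, gives the claim.

\vspace{0.1cm}\noindent
(c) Since $r\le L(r\one)\le dr$, every $b$ satisfies
\begin{equation}
m-e(b)\le m_b\le2dm+e(b).
\label{scale}
\end{equation}
Put $\zeta=1+E_1$, so that $\varepsilon\le\zeta m^{2/3}$, and put $e=e(\hat b)=|\hat N_r-N|$. Let $C_1$ be a large constant.

Suppose first that $m\ge C_1\zeta^6$. Then (a) gives $e(b^*)\le m/2$, so $m_{b^*}\ge m/2$ and
$$
\Delta(\hat b)\le\Delta(b^*)\le C\varepsilon/\sqrt m.
$$
Using (b), \eqref{scale} and $m_{\hat b}\ge1$, we find
$$
e\le C\zeta m^{1/6}(m+e)^{2/3}\le CC_1^{-1/6}(m+e)\le(m+e)/3,
$$
where $C$ does not depend on $C_1$. Hence $e\le m/2$ and $m/2\le m_{\hat b}\le3dm$. A second application of (b) gives $e\le C\varepsilon$.

If $m<C_1\zeta^6$, then $\Delta(\hat b)\le C\varepsilon\le C\zeta^5$ by (a). Now (b) gives $e\le C\zeta^5(m+e)^{2/3}$. So either $e\le m$ or $e\le C\zeta^{15}$, and the claim holds in both cases.
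\end{proof}

The next bound is of a standard type; compare Goix {\it et al.} (2015).

\begin{prop}\label{noise}
If \eqref{bias} holds and $3K\le n$, then $\EE E_m\le(B+c_d)\sqrt m$ for all $m\ge1$, where $c_d$ depends only on $d$.
\end{prop}

\begin{proof}
Let $S(x)$ be the number of points of $\cW$ with $U_j\le x_j/n$ for some $j$, and let $S_j(t)$ be the number with $U_j\le t/n$. The events counted by $S$ form a Vapnik--Chervonenkis class whose index depends only on $d$. For such a class, the expected supremum of the empirical process is at most a constant times the $L^2$ norm of the envelope (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). The events with $|x|\le s$ all lie in one event of probability at most $ds/n$. Hence
$$
\EE V(s)\le C_d\sqrt s,\qquad V(s)=\sup_{|x|\le s}|S(x)-\ell^{(n)}(x)|.
$$
Almost surely $S(x)=L^*(S_1(x_1),\ldots,S_d(x_d))$, so $|L^*(x)-S(x)|\le\sum_j|S_j(x_j)-x_j|\le dV(|x|)$. It follows that
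$$
|L^*(x)-\ell(x)|\le(d+1)V(|x|)+B\sqrt{|x|}.
$$
The last term contributes at most $B\sqrt m$ to $E_m$. Splitting the range into $|x|\le m$ and $2^{\nu-1}m<|x|\le2^\nu m$, $\nu\ge1$, bounds the expected contribution of the first term by $(d+1)C_d\sqrt m\sum_{\nu\ge0}2^{\nu/2-2(\nu-1)/3}$. This series converges.
\end{proof}

\begin{proof}[\bf Proof of Theorem 3]
By Proposition \ref{noise} and Markov's inequality, with probability at least $1-q$ we have both $E_{m_0}\le2(B+c_d)\sqrt{m_0}/q$ and $E_1\le2(B+c_d)/q$. This event depends only on the complete sample. On it, apply Proposition \ref{determ}(c) with $m\le m_0$ and $E_m\le E_{m_0}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem 4]
(a) Under truncation $M_0=0$, and $N$ is binomial with mean $\lambda$. Given $q$, put $m_0=(1+\lambda)/q$. Then $\PP(N+1>m_0)\le q$, and the conditions of Theorem 3 hold for large $n$. This proves the first statement. The second follows because $N-\lambda=O_p(\sqrt\lambda)$, $D_T=\lambda/(n-\lambda)$ and $\lambda/n\to0$. For the third, Proposition \ref{determ}(b) with $r=0$ and $b=0$ gives
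$$
N\le C(N+1)^{2/3}(T_C+1+E_1)
$$
with probability tending to one. Here $E_1=O_p(1)$ and $N/\lambda\to_p1$.

(b) If $N=0$ then $L=L^*$, and the homogeneity of $\ell$ gives $T_C\le(2^{2/3}+2)E_1\le4E_1$. Apply Proposition \ref{noise}.

(c) We may assume that $u\ge1$. Given their number, the observed points are independent with a law that does not depend on the complete sample size. The total variation distance between the two experiments is therefore that between ${\rm Bin}(n,1-\delta)$ and ${\rm Bin}(n+u,1-\delta)$. The second law arises from the first by adding an independent integer between 0 and $u$. A unit shift of a unimodal law on the integers has total variation distance equal to its largest atom. With $\sigma^2=n\delta(1-\delta)$, Fourier inversion bounds this atom by
$$
\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2\sigma^2t^2/\pi^2}\,dt\le\frac1\sigma.
$$
The distance is thus at most $u/\sigma\le1/2$. Adding the observed sample size to $\check N$ gives an estimator of the complete sample size with the same error. It cannot be at distance less than $u/2$ from both $n$ and $n+u$, so the two probabilities in the statement sum to at least $1/2$.

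The bound for tests holds because the truncated and the complete sample coincide with probability $(1-\delta)^n$.
\end{proof}

\begin{proof}[\bf Proof of Theorem 5]
Put again $f_j(v)=\partial_j\ell(v,1)$. As $f_1$ is strictly increasing, $0<f_1<1$. Also $f_2(v)=\ell(v,1)-vf_1(v)\ge v\{1-f_1(v)\}>0$, and $df_2=-v\,df_1$. So $y(\cdot)$ and $H$ are continuously differentiable. With $v_0=u/y(u)<v_1=(u+1)/y(u)$, implicit differentiation gives
\begin{align*}
f_2(v_0)H'(u)&=\{1-f_1(v_0)\}f_2(v_1)-\{1-f_1(v_1)\}f_2(v_0)\\
&=\{f_1(v_1)-f_1(v_0)\}f_2(v_1)-\{1-f_1(v_1)\}\int_{v_0}^{v_1}v\,df_1(v)\\
&>\{f_1(v_1)-f_1(v_0)\}\big[f_2(v_1)-v_1\{1-f_1(v_1)\}\big]\ \ge\ 0.
\end{align*}

Under \eqref{second}, the condition on $k$ and the continuity of the partial derivatives, the process
$$
\mathbb B_n(x)=k^{-1/2}\{L^*(\lfloor kx\rfloor)-k\ell(x)\}
$$
converges weakly to $\mathbb B$, uniformly on compact sets (Einmahl {\it et al.}, 2012, Theorem 4.6). Define $\Gamma_{n,t}$ as $\Gamma_t$ with $\mathbb B_n$ in place of $\mathbb B$.

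Since only the first coordinate is truncated, $\cX_{(b,0)}=\cW_{(N+b,0)}$. Let $t\in\{1,2\}$ and $u=(N+b)/(tk)$, and choose $x_2$ with $L^*(N+b,x_2)=N+b+tk$. By \eqref{rerank},
$$
L_{(b,0)}(tk,tk)=L^*(N+b+tk,x_2)-(N+b).
$$
As $\partial_2\ell$ is positive and continuous and $\mathbb B_n$ is asymptotically equicontinuous,
$$
x_2=tk\,y(u)-\sqrt k\,\mathbb B_n(tP_0)/\partial_2\ell(P_0)+o_p(\sqrt k),
$$
uniformly for $u$ in compact subsets of $(0,\infty)$. Substitution gives, with the same uniformity,
$$
L_{(b,0)}(tk,tk)=tkH(u)+\sqrt k\,\Gamma_{n,t}(u)+o_p(\sqrt k).
$$
Now $N/k\to_p1/\kappa$. Uniformly in $0\le b\le2N$, the difference $L_{(b,0)}(2k,2k)-2L(k,k)$ therefore equals
$$
2k\Big\{H\Big(\frac{N+b}{2k}\Big)-H\Big(\frac Nk\Big)\Big\}+\sqrt k\,\Big\{\Gamma_{n,2}\Big(\frac{N+b}{2k}\Big)-2\Gamma_{n,1}\Big(\frac Nk\Big)\Big\}+o_p(\sqrt k).
$$
Since $H'$ is bounded away from zero on compact sets, the first $b$ at which this is nonnegative satisfies $\tilde N_k-N=O_p(\sqrt k)$. For $b-N=O(\sqrt k)$ the expression equals, uniformly,
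$$
H'(1/\kappa)(b-N)+\sqrt k\,\{\Gamma_{n,2}(1/\kappa)-2\Gamma_{n,1}(1/\kappa)\}+o_p(\sqrt k).
$$
Evaluating it at $\tilde N_k-1$ and at $\tilde N_k$ gives the result.
\end{proof}

\end{document}
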